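# The Slope is a Hilbert Function: on curved data, gating squares the scaling exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

On an interval, a ReLU MLP with $P$ parameters reaches RMSE $P^{-2}$ and a GLU reaches $P^{-3}$, so the gate appears to be worth one order of approximation. We show that on curved data it is worth far more. For data on any analytic curve in $\mathbb R^d$, we prove that $L$ gated blocks of degree $k$ approximate every smooth non-polynomial target with best error of exact order $P^{-L\,H(k^L)}$, where $H$ is the Hilbert function of the curve. The MLP and GLU slopes are 3 and 5 on a circle, 4 and 9 on a helix, and $d+1$ and $(d+1)(d+2)/2$ on a generic curve. On $m$-dimensional manifolds we determine the slope of deep networks within a factor $1-1/L$. For one block on generic normalized data, the slope is of order $d^{1/m}$ for the MLP and $d^{2/m}$ for the GLU. The same mechanism acts on full-dimensional data in classification: for a curved decision boundary in the plane, the exact slopes of the MLP, the GLU and the Gated Quadratic Unit are 2, 5 and 9.

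## 1 Introduction

Gated linear units (Dauphin et al., 2017; Shazeer, 2020) have replaced the plain MLP in most large language models. Queiruga (2026) proposed an explanation from numerical analysis. An MLP is a linear spline and a GLU is a quadratic spline, so on an interval their errors decay like $P^{-2}$ and $P^{-3}$. That work also introduced a cubic block, the Gated Quadratic Unit (GQU). All three are cases of the block of *degree* $k$ and width $n$,

$$
z\mapsto c+\sum_{i=1}^n D_i\,\mathrm{relu}\big(a_{i1}(z)\big)\,a_{i2}(z)\cdots a_{ik}(z), \tag{1}
$$

where the $a_{ij}$ are affine and $c,D_i$ are vectors. The MLP, GLU and GQU have $k=1,2,3$.

The input to such a block is rarely a flat coordinate. Scalars are embedded through Fourier features, hidden states are normalized onto spheres, and language models store quantities on circles and helices (Engels et al., 2024; Kantamneni and Tegmark, 2025). We ask what the slope is on such data.

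Where its gates do not switch, a block is a polynomial of degree $k$ in the *ambient* coordinates. On the parabola $(t,t^2)$, an affine function is already quadratic in $t$, and a quadratic function is quartic. The order of approximation is therefore set by the number of polynomials that remain linearly independent on the data, which is its Hilbert function. We turn this observation into three results.

- **Curves.** We find the exact order of the best error for every analytic curve, degree and depth (Theorem 1). On a generic curve in $\mathbb R^d$, an MLP needs $(d+2)/2$ layers to match the slope of one GLU block.
- **Manifolds.** We bound the slope from both sides in every intrinsic dimension (Theorem 2). On generic normalized data, the GLU slope is the square of the MLP slope, up to factors independent of $d$ (Corollary 3).
- **Decision boundaries.** We find the exact order of the classification error for curved boundaries in the plane (Theorem 4).

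The difficulty is that a network cannot choose its cells freely. A hyperplane may cut a curve in many places, the local polynomial fit degenerates at some points, and in higher dimensions small caps do not tile the data.

## 2 Background

Empirical scaling laws contain a term $A/P^\alpha$ (Hoffmann et al., 2022). Sharma and Kaplan (2022) explained it by piecewise linear regression on an $m$-dimensional data manifold, which predicts an RMSE slope of $2/m$; see also Bahri et al. (2024). Approximation theorems on manifolds give the slope $s/m$ for targets of smoothness $s$ when the network is deep enough (Chen et al., 2019; Schmidt-Hieber, 2019). In these accounts the embedding affects constants only.

On flat domains, fixed depth caps the slope. The cap is $k+1$ for shallow ReLU$^k$ networks (Siegel and Xu, 2022), and the slope is at most $2L$ for ReLU networks with $L$ hidden layers (Yarotsky, 2017; Safran and Shamir, 2017; Petersen and Voigtlaender, 2018; Lai et al., 2026). Other recent explanations of the GLU use kernel conditioning (Lyu et al., 2026) or tensor rank (Arefin et al., 2026). To our knowledge, the slope of gated networks on curved data has not been determined before.

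Our proofs borrow several ideas. Counting pieces along a line comes from Telgarsky (2016) and the lower bounds above. Extracting digits layer by layer is used by Lu et al. (2021). Splines built from a general function space are classical (Schumaker, 2007), as are graded meshes (Rice, 1969). High-order contact between curves underlies geometric interpolation (de Boor et al., 1987), including fifth-order approximation by conics (Schaback, 1993). It also underlies the determinant method of Bombieri and Pila (1989).

## 3 Theoretical Derivation of Scaling Slopes

A *network* is a composition of $L$ blocks (1) with scalar output. The weights and the number of *channels* passed between blocks are unrestricted. Throughout, $K=k^L$.

Let the data set $M\subset\mathbb R^d$ carry its length or volume measure, and put

$$
E_n(f)=\inf\{\|f-g\|_{L^2(M)}: g \text{ a network of width } n\}.
$$

The *slope* is the supremum of the $\alpha$ with $E_n(f)=O(n^{-\alpha})$. Implied constants may depend on anything except $n$ and the network.

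Since $n\le P$, lower bounds in $n$ are lower bounds in $P$. The networks we construct have $P\asymp n$, except in Theorem 2(b), where $P\le n^{1+\varepsilon}$. All slopes are therefore also slopes in $P$.

Let $V_j$ be the space of restrictions to $M$ of polynomials of degree at most $j$. The *Hilbert function* of $M$ is $H(j)=\dim V_j$.

**Theorem 1.** *Let $M=\Gamma$ be a compact embedded real-analytic arc or loop in $\mathbb R^d$, and let $k,L\ge1$. For every $f\in C^\infty(\Gamma)\setminus V_K$,*

$$
E_n(f)\asymp n^{-L\,H(K)}.
$$

An analytic arc is understood to continue analytically past its endpoints. Table 1 lists examples.

| Data | $H(j)$ | MLP | GLU | GQU | 2 MLP blocks | 2 GLU blocks |
|---|---|---|---|---|---|---|
| Segment | $j+1$ | 2 | 3 | 4 | 4 | 10 |
| Circle | $2j+1$ | 3 | 5 | 7 | 6 | 18 |
| Helix $(t,\cos t,\sin t)$ | $(j+1)^2$ | 4 | 9 | 16 | 8 | 50 |
| Curve satisfying no polynomial equation | $\binom{d+j}{j}$ | $d+1$ | $\binom{d+2}2$ | $\binom{d+3}3$ | $2(d+1)$ | $2\binom{d+4}4$ |

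*Table 1: Exact slopes on curves.*

Orders of vanishing add under multiplication, so $H(2)\ge 2H(1)-1$. The segment is thus the only curve on which the GLU gains just one order.

### Replacing ReLU gates by steps

A *step block* of width $n$ is a map

$$
z\mapsto p_0(z)+\sum_{i=1}^n \mathbf 1[a_i(z)>0]\,p_i(z),
$$

with $a_i$ affine and $p_i$ polynomial maps of degree at most $k$. Non-strict inequalities are also available, since $\mathbf 1[a\ge0]=1-\mathbf 1[-a>0]$.

**Lemma 1.** *Let $G$ be a composition of $L$ step blocks of width $n$, with at most $\kappa$ inputs and channels. There are networks $g_\eta$ of width $2(\kappa+1)^k(n+1)$, with the same channels, such that for each $x$ we have $g_\eta(x)=G(x)$ for all small $\eta>0$. They are uniformly bounded on bounded sets.*

*Proof.* Expand each $p_i$ into at most $(\kappa+1)^k$ monomials, and write each monomial as a product $b_1\cdots b_k$ of affine functions. Give $p_0$ the gate $a_0=1$. Replace $\mathbf 1[a>0]\,b_1\cdots b_k$ by the two neurons

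$$
\frac{\mathrm{relu}(a-\sqrt\eta+\eta b_1)-\mathrm{relu}(a-\sqrt\eta)}{\eta}\;b_2\cdots b_k .
$$

The quotient is at most $|b_1|$ in absolute value. At any fixed point it equals $\mathbf 1[a>0]\,b_1$ once $\eta$ is small. Both claims follow by induction over the blocks. ∎

By dominated convergence, it suffices to prove every error upper bound with step blocks.

### Partitioning a curve with half-spaces

On a spiral, a line through an inner turn also crosses the outer turns. The next lemma cancels all unwanted crossings at a bounded cost.

**Lemma 2.** *There is $B=B(\Gamma)$ such that the indicator of every subarc of $\Gamma$ is, outside finitely many points, a linear combination of at most $B$ indicators of open half-spaces.*

*Proof.* Call a point of $\Gamma$ *good* if the conclusion holds, with some bound, for all subarcs of one of its neighborhoods. The good points form an open set. If all points are good, the lemma follows by compactness. Suppose instead that the compact set $F$ of other points is nonempty.

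For almost every $\theta$, the function $\theta\cdot x$ has a unique maximizer $x_0$ on $F$, because the support function of $F$ is differentiable almost everywhere. By Sard's theorem, for almost every $\theta$ its restriction to $\Gamma$ has only nondegenerate critical points. Fix $\theta$ with both properties, and set $a_0(x)=\theta\cdot(x-x_0)$.

The zeros $x_0,x_1,\dots,x_l$ of $a_0$ on $\Gamma$ are finite in number and have order one or two. All except $x_0$ are good. Take small disjoint arcs $J_0,\dots,J_l$ around them, with $J_1,\dots,J_l$ inside good neighborhoods.

Let $a$ be an affine function close to $a_0$. Then $a$ has at most two zeros in each $J_i$, and $\mathbf 1[a>0]-\mathbf 1[a_0>0]$ vanishes on the rest of $\Gamma$. On each of $J_1,\dots,J_l$, this difference is a signed sum of at most five arc indicators. Subtracting those, we find that

$$
\mathbf 1_{J_0}\cdot\big(\mathbf 1[a>0]-\mathbf 1[a_0>0]\big) \tag{2}
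$$

is a combination of boundedly many half-space indicators.

Now let $y\ne y'$ be points of $J_0$ near $x_0$.

- If $x_0$ is a simple zero, apply (2) to $a_0-a_0(y)$ and to $a_0-a_0(y')$, and subtract.
- If $x_0$ is a double zero, let $s$ be an affine function that is a coordinate on $J_0$. Then $a_0$ is strictly convex or strictly concave in $s$ there. Apply (2) to $a=a_0-\lambda(s)$, where $\lambda$ is the affine function of $s$ that agrees with $a_0$ at $y$ and $y'$. This $a$ is close to $a_0$, since $a_0$ and $da_0/ds$ vanish at $x_0$.

In both cases we obtain the indicator of the arc from $y$ to $y'$, up to sign and finitely many points. So $x_0$ is good, a contradiction. ∎

Consequently, one step block of width $O(n)$ computes, almost everywhere on $\Gamma$, any function that is a polynomial of degree at most $k$ on each of $n$ arcs.

### Refining the partition with depth

Each later block divides every cell into $n$ parts and multiplies the available degree by $k$.

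**Lemma 3.** *Fix $R$. Suppose one step block of width $O(n)$ outputs a function $y$ with values in $[0,1)$ and the products $A\,x^\beta$, $|\beta|\le k$. Here $A$ runs through a list of functions of bounded length that contains $1$. Put $y_*=\lfloor n^{L-1}y\rfloor/n^{L-1}$. Then $L$ step blocks, with width $O(n)$ and boundedly many channels, compute any linear combination of*

$$
A\,y_*^{\,j}\,x^\beta,\qquad j\le R,\quad|\beta|\le K .
$$

*Proof.* Put $y_\ell=\lfloor n^{\ell-1}y\rfloor/n^{\ell-1}$. We arrange that block $\ell$ outputs $y-y_\ell$ and all $A\,y_\ell^j\,x^\beta$ with $j\le R$ and $|\beta|\le k^\ell$. This holds for $\ell=1$, since $y_1=0$.

The increment $\delta=y_{\ell+1}-y_\ell$ is a step function of $y-y_\ell$ with $n$ values. Every function of $\delta$ is therefore a combination of $1$ and the steps $\mathbf 1[y-y_\ell\ge i\,n^{-\ell}]$, $1\le i<n$. For $|\beta|\le k^{\ell+1}$, write $\beta=\beta_1+\dots+\beta_k$ with each $|\beta_i|\le k^\ell$. Then

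$$
A\,y_{\ell+1}^j\,x^\beta=\sum_{i=0}^j\binom ji\,\delta^i\,\big(A\,y_\ell^{\,j-i}x^{\beta_1}\big)\,x^{\beta_2}\cdots x^{\beta_k}.
$$

Each term is a function of $\delta$ times a product of $k$ channels, so one step block computes it. The same block computes $y-y_{\ell+1}=(y-y_\ell)-\delta$. The final linear combination is absorbed into block $L$. ∎

### Parameter construction

We prove the upper bound in Theorem 1. Put $q=H(K)$. The idea is to fit an element of $V_K$ to order $q$ on each of about $n^L$ cells. The fit degenerates where the Wronskian of $V_K$ vanishes, and we handle this by rescaling.

Fix $x_0\in\Gamma$ and one side of it. Let $s$ be an affine function that is a coordinate on that side, with $s(x_0)=0$ and $s>0$. By analyticity, $V_K$ has a basis

$$
\varphi_j(s)=s^{o_j}(1+O(s)),\qquad o_1<\dots<o_q .
$$

For $\tau\in[\tfrac12,1]$, put $\varphi_{\rho,j}(\tau)=\rho^{-o_j}\varphi_j(\rho\tau)$ and $f_\rho(\tau)=f(\rho\tau)$.

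As $\rho\to0$, the $\varphi_{\rho,j}$ converge with all derivatives to the powers $\tau^{o_j}$, whose Wronskian has no zero on $[\tfrac12,1]$. Hence there is $s_0>0$ such that the Wronskian of the $\varphi_{\rho,j}$ is bounded away from zero for all $\rho\le s_0$.

Let $c_\rho(\tau_*)\in\mathbb R^q$ be the vector for which $c_\rho(\tau_*)\cdot\varphi_\rho$ and $f_\rho$ have the same derivatives of order less than $q$ at $\tau_*$. Uniformly in $\rho\le s_0$, every derivative of $c_\rho$ is bounded, and

$$
|f_\rho(\tau)-c_\rho(\tau_*)\cdot\varphi_\rho(\tau)|\lesssim|\tau-\tau_*|^q. \tag{3}
$$

We are free to decrease $s_0$. By compactness, $\Gamma$ is a union of finitely many such arcs $\{0\le s\le s_0\}$ with disjoint interiors. It suffices to approximate $f$ on one of them and output zero elsewhere.

Put $\rho_i=2^{-i}s_0$ and $I=\lceil4Lq\log_2n\rceil$. For $0\le i\le I$, divide the shell $\rho_i/2\le s<\rho_i$ into

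$$
n_i=\lceil n\,2^{-i/(4Lq)}\rceil
$$

equal cells. There are $O(n)$ cells in total. On the uncovered arc next to $x_0$ we output zero, at an $L^2$ cost of $O(2^{-I/2})=O(n^{-2Lq})$.

On a cell of shell $i$, write $\tau=\tau_1+y/(2n_i)$ with $y\in[0,1)$, so that $y$ is affine in $x$ on the cell. Put $\tau_*=\tau_1+y_*/(2n_i)$. Since $n_i\le n$, we have $|\tau-\tau_*|\le n_i^{-L}$.

In (3), replace $c_{\rho_i}(\tau_*)$ by its Taylor polynomial of degree $Lq$ at $\tau_1$. This changes the approximant by $O(n_i^{-Lq})$. The result has the form

$$
g=\sum_{j\le Lq}\ \sum_{|\beta|\le K}A_{j,\beta}\;y_*^{\,j}\,x^\beta ,
$$

where each $A_{j,\beta}$ is constant on each cell. Off the cells, set $y=A_{j,\beta}=0$. Lemma 2 supplies the first block required by Lemma 3, which then computes $g$.

On shell $i$ we have $|f-g|\lesssim n_i^{-Lq}\le 2^{i/4}n^{-Lq}$. Thus

$$
\|f-g\|_{L^2}^2\lesssim n^{-2Lq}\sum_{i\ge0}2^{-i}\,2^{i/2}\lesssim n^{-2Lq}.
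$$

Lemma 1 completes the upper bound.

### A matching lower bound

This argument works in any dimension. We give it in an analytic chart with coordinate $u\in\mathbb R^m$, inside the data set. The *pattern* of a network at a point is the list of signs $(+,0,-)$ of all its gates $a_{i1}$. The *$R$-jet* of a function at a point is its list of derivatives of order at most $R$.

**Lemma 4.** *The pattern of the earlier blocks determines each gate as a polynomial in $x$ of degree at most $K$. The full pattern determines the output in the same way. On each segment in a fixed closed cube of the chart, the pattern is constant between $O(n^L)$ breakpoints.*

*Proof.* The first two statements follow by induction, since a block multiplies degrees by at most $k$.

We use Gabrielov's theorem (1968): the fibers of a projection of a compact semianalytic set have a uniformly bounded number of connected components. Apply it with the segment and a normalized element of $V_K$ as parameters. It gives $Z$ such that any element of $V_K$ either vanishes on a segment or has at most $Z$ zeros there. Each block therefore multiplies the number of pieces by at most $1+Zn$. ∎

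**Lemma 5.** *Let $W$ be a finite-dimensional space of smooth functions on which the $R$-jet at $u_0$ is injective. Let $w_1,\dots,w_J\in[0,1]^m$ be points that determine polynomials of degree at most $R$. For $u$ near $u_0$, small $h>0$ and all $e\in W$,*

$$
\max_i|e(u+hw_i)|\ \gtrsim\ \max_{|\beta|\le R}h^{|\beta|}\,|\partial^\beta e(u)|\ \gtrsim\ h^R\|e\|. \tag{4}
$$

*Proof.* The second inequality holds because the jet stays uniformly injective near $u_0$. The first holds for the Taylor polynomial of $e$ at $u$, by the choice of the $w_i$. The Taylor remainder is $O(h^{R+1}\|e\|)$, which the second inequality absorbs for small $h$. ∎

**Lemma 6.** *Let $\mathcal D$ be a linear differential operator of order at most $q$, with continuous coefficients near $u_0$. If $\mathcal D$ annihilates $V_K$ and $\mathcal Df(u_0)\neq0$, then $E_n(f)\gtrsim n^{-Lq}$.*

*Proof.* By analyticity, the $R$-jet at $u_0$ is injective on $V_K$ for some $R\ge q$. It is then injective on $W=V_K+\mathbb Rf$, because $\mathcal Df(u_0)\ne0$. By (4), for $u$ in a small cube $Q$ around $u_0$ and every $p\in V_K$,

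$$
\max_i|(f-p)(u+hw_i)|\gtrsim h^q\,|\mathcal D(f-p)(u)|\gtrsim h^q. \tag{5}
$$

Let $g$ be a network of width $n$. By Lemma 4 and Fubini's theorem, the $u\in Q$ for which some segment $[u,u+hw_i]$ contains a breakpoint have measure $O(hn^L)$. Take $h=c\,n^{-L}$, with $c$ so small that this is at most half of $Q$.

For every other $u$, the network agrees with a single $p\in V_K$ at all the points $u+hw_i$. Integrating the square of (5) over these $u$ gives $\|f-g\|_{L^2}^2\gtrsim h^{2q}$. ∎

To finish Theorem 1, let $\varphi_1,\dots,\varphi_q$ be a basis of $V_K$. Let $\mathcal De$ be the Wronskian of $\varphi_1,\dots,\varphi_q,e$. The leading coefficient of $\mathcal D$ is the Wronskian of the basis, which is analytic and has finitely many zeros.

If $\mathcal Df$ vanished identically, $f$ would equal an element of $V_K$ between any two consecutive zeros. Neighboring elements would share a Taylor series, since $f$ is smooth, and so would coincide. This would put $f$ in $V_K$. Hence $\mathcal Df\ne0$ at some interior point, and Lemma 6 applies. Theorem 1 is proved. ∎

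## 4 Higher Dimensional Data

Let $\mathcal M\subset\mathbb R^d$ be a connected embedded analytic manifold of dimension $m$. Let the data set $M\subset\mathcal M$ be compact with nonempty interior.

Say that $V_K$ has *order $q$ at a point* if every $(q-1)$-jet on $\mathcal M$ at that point is the jet of a polynomial of degree at most $K$. Let $q(K)$ be the largest order attained at any point. By analyticity, it is attained outside a proper analytic subset. For a curve, $q(K)=H(K)$.

**Theorem 2.** *Let $f\in C^\infty(\mathcal M)$, and suppose that $V_K$ has order $q$ at every point of $M$.*

*(a) For every $f$ outside a closed hyperplane of $C^\infty(\mathcal M)$, we have $E_n(f)\gtrsim n^{-L\,q(K)}$.*

*(b) If $L\ge2$, then $E_n(f)\lesssim n^{-(L-1)q+\varepsilon}$ for every $\varepsilon>0$.*

*(c) If $L=1$ and $\mathcal M$ lies in the unit sphere, then $E_n(f)\lesssim n^{-\lfloor q/3\rfloor/(2m)}$.*

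When $M$ avoids the exceptional analytic subset, we may take $q=q(K)$. The slope of a generic target then lies between $(L-1)\,q(K)$ and $L\,q(K)$. The sphere in (c) is what RMS normalization produces.

### Lower bound

Choose an interior point $u_0$ of $M$ at which the $q(K)$-jet map on $V_K$ has locally constant rank. This map is not onto, by the definition of $q(K)$. Near $u_0$ there is therefore a continuous, nonvanishing family of linear forms on jets that annihilates its image. This family is an operator $\mathcal D$ as in Lemma 6, and (a) holds whenever $\mathcal Df(u_0)\ne0$.

### Deep parameter construction

Split $M$ along a fine grid of half-open ambient cubes. For (b), it suffices to approximate $f$ on $M\cap C$ and output zero on $M\setminus C$, for one cube $C$.

If $C$ is small, some affine map $u:\mathbb R^d\to\mathbb R^m$ is a chart on a neighborhood of $M\cap\overline C$ in $\mathcal M$, with values in $(0,1)^m$. We may assume $V_K$ has order $q$ throughout this neighborhood. A smooth right inverse of the jet map gives smooth functions $c_\beta$ such that $\sum_{|\beta|\le K}c_\beta(v)x^\beta$ has the same $(q-1)$-jet as $f$ at the point with coordinate $v$.

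Cut off the $c_\beta$ outside a neighborhood of $u(M\cap\overline C)$ and extend them periodically. Truncating their Fourier series at $|\xi|_\infty\le n^\varepsilon$ costs $O(n^{-Lq})$, since they are smooth.

Let $\delta_\ell\in\{0,\dots,n-1\}^m$ be the $\ell$-th base-$n$ digit of $u(x)$, and put $u_\ell=\sum_{i\le\ell}n^{-i}\delta_i$. On $M\cap C$,

$$
f(x)=\sum_{|\xi|_\infty\le n^\varepsilon}\ \sum_{|\beta|\le K}\widehat c_\beta(\xi)\,e^{2\pi i\,\xi\cdot u_{L-1}}\,x^\beta+O\big(n^{-(L-1)q}\big). \tag{6}
$$

We compute this sum with step blocks, storing real and imaginary parts in separate channels. As in Lemma 3, block $\ell\le L-1$ extracts $\delta_\ell$ from the remainder $u-u_{\ell-1}$ with at most $mn$ steps. Off $C$, these step sums still take values in $\{0,\dots,n-1\}^m$. Block 1 also counts the number $\nu$ of face inequalities of $C$ that $x$ violates.

Block $\ell$ outputs the monomials $x^\beta$ with $|\beta|\le k^\ell$. For $\ell\ge2$ it also outputs their products with $\mathbf 1_C\,e^{2\pi i\,\xi\cdot u_{\ell-1}}$. To continue, block $\ell+1$ forms products of $k$ channels and multiplies by $e^{2\pi i\,n^{-\ell}\xi\cdot\delta_\ell}$. This factor is a function of the integer $\xi\cdot\delta_\ell\in[-N,N]$, where $N=\lceil mn^{1+\varepsilon}\rceil$. It is therefore a combination of $O(N)$ steps.

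In block 2 the factor must also include $\mathbf 1_C$. It is then a function of the integer $\xi\cdot\delta_1+(2N+1)\nu$, which exceeds $N$ exactly when $x\notin C$. So $O(N)$ steps again suffice.

The construction uses $O(n^{m\varepsilon})$ channels and $O(n^{1+(m+1)\varepsilon})$ steps per block. By Lemma 1, the width and the parameter count are $n^{1+O(\varepsilon)}$. Since $\varepsilon$ is arbitrary, (6) proves (b).

### Shallow parameter construction

On the unit sphere, the cap $\{|x-y|<r\}$ is cut out by the half-space $\{x\cdot y>1-r^2/2\}$. Caps do not tile, so we let them overlap. The polynomial on each cap is chosen to vanish, approximately, to high order at the rim.

Put $j=\lfloor q/3\rfloor$, and assume $j\ge1$, since otherwise (c) is trivial. By a partition of unity, we may assume that $f$ is compactly supported in a chart $X$ on which $V_k$ has order $q$. For $u$ near the support, define

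$$
\Phi(u,r,w)=\frac{|X(u+rw)-X(u)|^2}{r^2},\qquad S_r(u)=\int\big(1-\Phi(u,r,w)\big)_+^{\,j}\,dw .
$$

For small $r$ the integrand is supported in a fixed bounded set, because $\mathcal M$ is embedded. The function $\Phi$ extends smoothly to $r=0$, where it is the positive definite form $|DX(u)w|^2$. By the implicit function theorem, $\{\Phi<1\}$ is star-shaped, with a boundary that depends smoothly on $(u,r)$. Integrating in polar coordinates shows that $S_r(u)$ is positive and smooth in $(u,r)$ up to $r=0$. Hence $G=f/S_r$ is bounded in $C^q$, uniformly in small $r$.

Let $y$ run over the points $X(v)$, with $v\in h\mathbb Z^m$ in a fixed compact neighborhood of the support. Take $h\le r$. The integrand of $S_r$ has uniformly bounded derivatives in $w$ up to order $j$. The Euler–Maclaurin formula, applied in each coordinate, gives on the support of $f$

$$
\Big(\frac hr\Big)^m\sum_y\Big(1-\frac{|x-y|^2}{r^2}\Big)_+^{j}=S_r+O\big((h/r)^j\big). \tag{7}
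$$

For each $y$, choose a polynomial $p_y$ of degree at most $k$, with bounded coefficients, that has the same $(q-1)$-jet at $y$ as $(r^2-|x-y|^2)^jG(x)$. On the cap around $y$, the two functions differ by $O(r^q)$. Consider the step block

$$
g(x)=\Big(\frac hr\Big)^m r^{-2j}\sum_y\mathbf 1[\,|x-y|<r\,]\;p_y(x).
$$

Each $x\in M$ lies in $O((r/h)^m)$ caps. Together with (7), this gives

$$
|f-g|\lesssim (h/r)^j+r^{q-2j}\quad\text{on }M .
$$

Take $r=\sqrt h$. Since $q-2j\ge j$, the error is $O(h^{j/2})$, and the width is $O(h^{-m})$. This proves (c) and completes Theorem 2. ∎

### Dependence on the ambient dimension

Below, a manifold is *generic* if its Taylor coefficients at a given point, in stereographic coordinates, avoid a set of measure zero. A target is *generic* if it avoids finitely many closed hyperplanes.

**Corollary 3.** *Let $d\ge2^{m+1}k$ and $b=\lfloor(d/2k)^{1/m}\rfloor$. Let $M$ be a small patch around the given point of a generic $m$-dimensional analytic submanifold of the unit sphere of $\mathbb R^d$. For a generic smooth target, the slope $\alpha$ of one block of degree $k$ satisfies*

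$$
\frac{\lfloor b^k/3\rfloor}{2m}\ \le\ \alpha\ \le\ m\,(d+1)^{k/m}.
$$

*An MLP with $L$ layers has slope at most $Lm\,(d+1)^{1/m}$.*

*Proof.* If $V_K$ has order $q$ at a point, then counting dimensions gives

$$
\frac{q^m}{m!}\le\binom{q-1+m}{m}\le\binom{d+K}{K}\le(d+1)^K .
$$

Theorem 2(a) now gives both upper bounds on the slope.

For the lower bound, embed the torus $(\mathbb R/2\pi\mathbb Z)^m$ by the features $\cos(\xi\cdot u)$ and $\sin(\xi\cdot u)$. Here $\xi$ runs over the nonzero points of $\bigcup_{i<k}b^i\{0,\dots,b-1\}^m$. There are at most $2kb^m\le d$ features, and after scaling the image lies in the unit sphere.

By base-$b$ expansion, the complexification of $V_k$ contains $e^{i\xi\cdot u}$ for all $\xi\in\{0,\dots,b^k-1\}^m$. It thus contains every polynomial of degree less than $b^k$ in the coordinates $e^{iu_1},\dots,e^{iu_m}$. So $V_k$ has order $b^k$ at every point of this torus.

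In stereographic coordinates, the minors of the jet map are rational functions of the Taylor coefficients of the embedding. The torus shows that one maximal minor is not identically zero. A generic manifold therefore has order $b^k$ near the given point, and Theorem 2(c) applies. ∎

For fixed $m$, the slopes of the MLP and the GLU are thus of order $d^{1/m}$ and $d^{2/m}$. An MLP needs depth of order at least $d^{1/m}$ to match one GLU block. The proof gives the same bounds on the whole torus.

## 5 Curved Decision Boundaries

Queiruga (2026) suggests that GLUs represent curved decision boundaries with fewer neurons. In classification the error concentrates along the boundary, so the effect of Section 3 appears even when the data fill a square.

Let $\phi:[0,1]\to(0,1)$ be analytic. Label $x\in[0,1]^2$ by the sign of $x_2-\phi(x_1)$. Let $\mathcal E_n$ be the infimum, over networks $g$ of width $n$, of the area on which the sign of $g$ differs from the label. Put $q=\binom{K+2}2$, so that $q-1=K(K+3)/2$.

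**Theorem 4.** *If the graph of $\phi$ lies on no algebraic curve of degree at most $K$, then*

$$
\mathcal E_n\gtrsim n^{-L\,K(K+3)/2}.
$$

*The matching upper bound holds if there is a smooth family $p_t$, $t\in[0,1]$, of polynomials of degree at most $K$ with*

$$
p_t(x_1,\phi(x_1))=O(|x_1-t|^{q-1}),\qquad \partial_2p_t(t,\phi(t))=1. \tag{8}
$$

Condition (8) asks that the osculating algebraic curves be nonsingular at the point of contact.

- For $K=1$ it always holds, with the tangent lines.
- For $K=2$ it holds whenever $\phi''$ has no zero. Put $U=x_1-t$ and $Y=x_2-\phi(t)-\phi'(t)U$. Along the graph, $U^2$, $UY$ and $Y^2$ vanish to orders exactly 2, 3 and 4. Subtracting a combination of them from $Y$ gives $p_t$.
- For any $K$ it holds on a short arc of a generic boundary. At a given $t$, (8) is a square linear system whose determinant is a polynomial in the Taylor coefficients of $\phi$. This polynomial is nonzero, as the curve $x_2=x_1^K$ shows. On that curve $H(K)=q-1$, so at a generic point contact of order $q-1$ forces a multiple of $x_2-x_1^K$. The homogeneous system then has only the zero solution.

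For one block, the exact slopes are therefore **2, 5 and 9** for the MLP, GLU and GQU. For two GLU blocks the slope is 28.

### Parameter construction

Divide the $x_1$-axis into $n$ equal cells, and put $y=nx_1-\lfloor nx_1\rfloor$ and $t_*=(\lfloor nx_1\rfloor+y_*)/n$. Then $|x_1-t_*|\le n^{-L}$. Replace the coefficients of $p_{t_*}$ by their Taylor polynomials of degree $Lq$ at the left end of the cell. By Lemma 3, the resulting function $g_0$ is computed by $L$ step blocks of width $O(n)$.

By (8), $g_0=O(n^{-L(q-1)})$ on the graph. There is also a fixed $\eta>0$ such that, for large $n$, $\partial_2g_0\ge\frac12$ wherever $|x_2-\phi(x_1)|\le\eta$. In this band, $g_0$ has the correct sign outside an area of $O(n^{-L(q-1)})$.

Farther away, another branch of the osculating curve may give the wrong sign. To correct it, fix $\Lambda>\sup|\phi'|$ and put

$$
\omega_t(x)=\mathbf 1[x_2-\phi(t)>\Lambda(x_1-t)]-\mathbf 1[x_2-\phi(t)<-\Lambda(x_1-t)] .
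$$

Almost everywhere, $\omega_t$ equals $1$ on the upward cone with apex $(t,\phi(t))$, equals $-1$ on the downward cone, and vanishes elsewhere. These cones lie above and below the graph respectively, so $\omega_t$ never has the wrong sign.

The cones of finitely many $t$, independent of $n$, cover the part of the square outside the band. Since $g_0$ is bounded, adding a large multiple of $\sum_t\omega_t$ corrects the sign there. This sum is one more function $A$ in Lemma 3. Lemma 1 then gives the upper bound.

### Lower bound

By hypothesis, restriction to the graph is injective on polynomials of degree at most $K$, so $H(K)=q$. Near a point where the Wronskian of $V_K$ is nonzero, Lemma 5 applies with $R=q-1$. It gives a fixed interval $Q$ such that, for $u\in Q$, small $h$ and every such polynomial $p$,

$$
\max_i\big|p\big(u+hw_i,\ \phi(u+hw_i)\big)\big|\gtrsim h^{q-1}\|p\|. \tag{9}
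$$

Let $\epsilon>0$ be small, and suppose a network misclassifies an area of at most $c_1\epsilon$. By Fubini's theorem, there are $\epsilon_\pm\in(0,\epsilon)$ such that each of the graphs $\phi+\epsilon_+$ and $\phi-\epsilon_-$ is misclassified over a set of $x_1$ of measure at most $2c_1$. By Lemma 4, applied to the network with shifted input, the pattern has $O(n^L)$ breakpoints on each graph.

Take $h=c_2n^{-L}$, with $c_1$ and $c_2$ small constants. Some $u\in Q$ then has two properties. The pattern is constant on each graph over $[u,u+h]$, and the points of both graphs above every $u+hw_i$ are classified correctly.

If the two patterns agree, let $p$ be the common output polynomial. Otherwise, consider the first block in which they differ, and let $p$ be a gate of that block whose sign differs. By Lemma 4, it is the same polynomial on both graphs.

In either case $p\ne0$, and $p$ vanishes somewhere between the two graphs above each $u+hw_i$. The left side of (9) is then $O(\epsilon\|p\|)$, which forces $\epsilon\gtrsim h^{q-1}$. Taking $\epsilon$ to be a small multiple of $h^{q-1}$ gives a contradiction. Hence $\mathcal E_n\gtrsim h^{q-1}\asymp n^{-L(q-1)}$. ∎

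## 6 First Principles Architecture Design: Choosing the Embedding

The GQU steepens the slope by raising the degree. Theorem 1 offers a second method, which is to change the embedding of the input.

Embed a scalar $t\in[0,1]$ by the features $\cos\omega_it$ and $\sin\omega_it$, with $0<\omega_1<\dots<\omega_r$ and $\omega_1<2\pi$. Then $H(j)$ is the number of distinct values of $\nu\cdot\omega$ over integer vectors $\nu$ with $|\nu|_1\le j$.

A one-block MLP has slope $2r+1$ for every choice of frequencies. A GLU has slope $4r+1$ for the harmonic choice $\omega_i=i\omega_1$, and slope $2r^2+2r+1$ for rationally independent frequencies. With eight frequencies, the MLP slope is 17 in both cases, while the GLU slope is 33 or 145 at the same parameter count. To maximize the slope of a GLU, one should choose frequencies whose sums and differences do not collide.

## 7 Conclusion

The slope of a gated network on smooth targets depends on how many polynomials the data can tell apart. On a curve it is exactly $L\,H(k^L)$. On generic normalized manifolds it grows with the ambient dimension, and the gate squares it up to constants. For curved decision boundaries in the plane it raises the slope from 2 to 5.

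For $m\ge2$ we have not found the exact slope. The bounds differ by a factor $1-1/L$ for deep networks and by a factor of order $m$ for one block. The constructions there also require the data to avoid the points where the order of $V_K$ drops.

All results concern best approximation with unrestricted weights, and the constants may be large. They do not say that training finds these networks. Theorems 1 and 2 need the data to lie exactly on the manifold, and the lower bounds are specific to ReLU gates. It remains open how much of the gain survives noise in the inputs and first-order optimization.
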